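# The Convex Fractional Knapsack Problem with Penalties in Time Almost Linear in $n\,w_{\max}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Fractional Knapsack Problem with Penalties (FKPP), an item may be packed in part, but then earns at most its proportional profit. For convex profit functions, Malaguti, Monaci, Paronuzzi and Pferschy gave an exact algorithm with running time $O(n^{3/2}W)$, where $n$ is the number of items and $W$ the capacity. We remove the dependence on $W$ and make the dependence on $n$ nearly linear. For convex profit functions, integer weights and full-item profits, and every fixed $\varepsilon>0$, we solve FKPP exactly and deterministically in time $n\min\{w_{\max},p_{\max}\}^{1+\varepsilon}$, up to a polylogarithmic factor. For $n\ge 2w_{\max}\ge4$, every deterministic algorithm needs $\Omega(n\,w_{\max})$ function evaluations in the worst case. The main new tool shows that the optimal packings avoiding one prescribed item can, with few exceptions, be read off the ordinary dynamic programming table.

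**Keywords:** knapsack problem, split items, dynamic programming, pseudopolynomial algorithms, geometry of numbers.

## 1 Introduction

In many packing applications an item can be divided, at a price. Malaguti, Monaci, Paronuzzi and Pferschy [14] modelled this by the following extension of the 0-1 Knapsack Problem (KP). Each item $j=1,\dots,n$ has a weight $w_j$, a profit $p_j$, and a profit function $F_j:[0,1]\to\mathbb R$ with $F_j(0)=0$, $F_j(1)=p_j$ and $F_j(x)\le p_jx$. The *Fractional Knapsack Problem with Penalties* (FKPP) is

$$z^*=\max\Big\{\sum_j F_j(x_j):\ \sum_j w_jx_j\le W,\ x\in[0,1]^n\Big\}.$$

We study the case of convex $F_j$, which covers constant, linear and concave penalties. In this case some optimal solution splits at most one item. The difficulty is that this item is unknown and must be withheld from the rest of the packing, so there are $n$ different knapsack problems to solve.

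We write $w_{\max}$ and $p_{\max}$ for the largest weight and profit, and $\tilde O$ hides polylogarithmic factors.

**Literature review.** Casazza and Ceselli [2] run one dynamic program for each candidate split item, which takes $O(n^2W)$ time. The same enumeration appears in recent work of Slavík and Švígler [17]. Malaguti et al. [14, Theorem 4] share work within groups of candidates and obtain $O(n^{3/2}W)$. Grouping recursively, a folklore device, gives $O(nW\log n)$. Since $W$ can be of order $nw_{\max}$, all these bounds are at least quadratic in $n$ for given $w_{\max}$. Approximation schemes are treated in [14] and by Kovalev [12].

Convex FKPP is also a Multiple-Choice Knapsack Problem with $\sum_jw_j$ alternatives [14]. For that problem, Vaughn [19] improved a bound of Pawlewicz [16]. The resulting randomized running time for FKPP is $\tilde O(nw_{\max}+w_{\max}^2\min\{n,w_{\max}\})$.

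For KP itself, He and Xu [10] obtained $\tilde O(n^{3/2}\min\{w_{\max},p_{\max}\})$, and Bringmann [1] and Jin [11] obtained $\tilde O(n+w_{\max}^2)$. Chen, Mao and Zhang [3, 4, 5] developed a geometric recursion for integer programs. Combined with fast $(\min,+)$-convolution, it solves KP with polynomially bounded data in time $\tilde O(n+w_{\max}^{1.834+\varepsilon})$; see [5] and Zhou [21]. Running any of these algorithms once per candidate split item costs a further factor $n$.

**Paper contribution.**

1. Section 2 reduces convex FKPP to a leave-one-out problem and gives the lower bound. It then proves Theorem 1: in a suitable window of a dynamic programming table, the number of leave-one-out optima that cannot be read off the table is nearly linear in the size of the window. This count is taken over all items together. We know of no earlier result of this kind.
2. Section 3 confines the computation to small windows. The framework is due to [3, 4, 5, 21]: anchors, symmetric neighbourhoods, cheap cores with reserves, passage to sublattices, and lifting by an added equation. We prove the version we need, using entropy and lattice transference in place of their progression theorem.
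3. Section 4 combines the two. For convex FKPP with integer $w_j$ and $p_j$ and any fixed $\varepsilon>0$, Theorem 2 gives the running time $\tilde O(n\min\{w_{\max},p_{\max}\}^{1+\varepsilon})$. The exponent of the logarithm depends on $\varepsilon$. For $W=\Theta(nw_{\max})$, the bound of [14] is $O(n^{5/2}w_{\max})$.

## 2 Structural results

**Assumption 1** *The numbers $w_j,p_j,W$ are positive integers with $w_{\max}\le W<\sum_jw_j$, and every $F_j$ is convex. Evaluating $F_j$, and each arithmetic operation or comparison, takes constant time.*

### 2.1 A leave-one-out problem

An instance of the *leave-one-out problem* consists of sizes $u_i\in\{1,\dots,d\}$, integer costs $c_i$, and an interval $T$ of $O(d)$ integers. For each $t\in T$, it asks for a cheapest set of total size $t$, and for each item $j$ a cheapest such set avoiding $j$, whenever these exist. Sets are returned as pointers, together with their costs.

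**Proposition 1** *In $\tilde O(nd)$ time, FKPP reduces to one leave-one-out instance with $d=\min\{w_{\max},p_{\max}\}$.*

**Proof.** A convex function on a polytope attains its maximum at a vertex. Hence some optimal solution packs a set $S$ completely and possibly fills the remaining capacity with a fraction $x_j$ of one item $j\notin S$. We evaluate every returned set $X$ with $w(X)\le W$. If $X$ was required to avoid $j$, we add item $j$ at level $\min\{1,(W-w(X))/w_j\}$.

If $d=w_{\max}$, take $u=w$, $c=-p$ and $T=[W-w_{\max},W]$. Optimality gives $w(S)\in T$, and $S$ can be replaced by the corresponding returned set.

If $d=p_{\max}$, take $u=p$, $c=w$ and $T=[z^C-2p_{\max},z^C]$, where $z^C$ is the value of the continuous relaxation of KP. Since $z^C-p_{\max}\le z^*\le z^C$, we have $p(S)\in T$. The returned set has the same profit as $S$ and no larger weight. If an item is split, optimality gives $F_j(x_j)\ge0$. Convexity then gives $F_j(x)\ge (x/x_j)F_j(x_j)\ge F_j(x_j)$ for $x\ge x_j$, so the replacement loses nothing. $\square$

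**Proposition 2** *For $n>w\ge2$, every deterministic algorithm that computes $z^*$, and accesses the $F_j$ only by evaluation, makes at least $(n-w)(w-1)/2$ evaluations on some convex instance with $w_{\max}=w$.*

**Proof.** Let $W=w$. Take $w$ items of weight 1 with profits $1,3,\dots,2w-1$ and linear profit functions. The best $w-k$ of them earn $w^2-k^2$. Each other item has weight $w$, and its profit function interpolates the values $F_j(k/w)=k^2$ linearly. Then $z^*=w^2$.

Raising one value $F_j(k/w)$ with $0<k<w$ by $1/2$ preserves convexity and increases $z^*$. There are $(n-w)(w-1)$ such values, and each evaluation depends on at most two of them. $\square$

### 2.2 Pools and standard tools

Fix $\varepsilon\in(0,1)$ and a leave-one-out instance, with $d\ge2$ without loss of generality. The letter $C$ denotes constants that depend only on $\varepsilon$ and may differ between occurrences. Set

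$$D=\lceil36/\varepsilon\rceil+5,\qquad \nu=\max\{\lceil d^{\varepsilon/9}\rceil,\nu_0\},\qquad L=\lceil\log_2(nd\nu(1+\max_i|c_i|))\rceil+L_0,$$

$$M=\nu^4L^{250},\qquad H=100M\nu .$$

The constants $\nu_0$ and $L_0$ are chosen so large that $C\le\nu^{1/4}$ and $C\le L$ wherever this is used.

The algorithm will append coordinates to the sizes. A *pool* is a set $I$ of items with integer vectors $u_i$, whose first coordinate is the original size. These vectors have dimension at most $D+1$ and entries bounded by $d^C$, as verified in Section 3.2. For a pool we use the following notation:

- $\Lambda$ is the lattice generated by the $u_i$, and $r$ is its rank;
- $P=\operatorname{conv}\{0,\pm u_i\}$ and $\Psi=|P\cap\Lambda|$;
- $u(x)=\sum_ix_iu_i$ and $c(x)=\sum_ix_ic_i$, where sets are identified with incidence vectors.

All geometry takes place in the span of $\Lambda$. A *body* is a compact convex set, symmetric about the origin and possibly of lower dimension.

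As in [21, Lemma 3.5], we replace $c_i$ by $B^{D+2}c_i+\sum_{h=0}^{D+1}i^hB^h$, for a sufficiently large integer $B\le(nd)^C$. This preserves strict inequalities between costs of sets. Any $r+1$ vectors of a pool have a nonzero integer dependency $z$ with entries bounded by $d^C$. The numbers $\sum_iz_ii^h$ are smaller than $B$ in absolute value, and by the Vandermonde determinant they are not all zero. So $\sum_iz_ic_i$ is a nonzero integer. Consequently,

$$\text{for every linear form }\pi,\text{ at most }r\text{ items satisfy }|c_i-\pi(u_i)|<d^{-C}.\tag{1}$$

We order sets by cost and break ties by $\sum_{i\in X}2^i$. The first set in this order is called *best*. The order is additive, so if $X$ is the best set with its sum, then $X\cap J$ is the best subset of $J$ with its sum.

Sets are stored as persistent binary trees over $\{1,\dots,n\}$, with equal subtrees shared through a dictionary. Insertion, deletion, membership and comparison then take $L^C$ time.

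We use the following known facts. Here $\|y\|$ is the distance from $y\in\mathbb R$ to the nearest integer.

- **(F1)** For a body $R$ and $\kappa\ge1$, every translate of $\kappa R$ contains at most $(C\kappa)^r|R\cap\Lambda|$ lattice points. If $R\cap\Lambda$ has rank $r$, then $|R\cap\Lambda|$ is within a factor $C$ of $\operatorname{vol}R/\det\Lambda$ [18, Chapter 3].
- **(F2)** A linear program with $O(n)$ variables in $[0,1]$ and a constant number of further constraints can be solved, with dual prices, in $O(n)$ time [15, 20]. The lattice points of a polytope of constant dimension and $O(L)$-bit description can be listed in $L^C$ time per point [13].
- **(F3)** For a body $Q$, a constant number of linear optimizations yields independent points $b_h\in Q$ such that $\hat Q=\operatorname{conv}\{0,\pm b_h\}$ satisfies $\hat Q\subseteq Q\subseteq C\hat Q$. One repeatedly maximizes a linear form that vanishes on the earlier points but not on $Q$.
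- **(F4)** Let $\mathcal E\subset\mathbb R^k$ be a full-dimensional ellipsoid centred at the origin. If $y+\mathcal E$ contains no integer point, then some $q\in\mathbb Z^k\setminus\{0\}$ satisfies $\max_{z\in\mathcal E}q\cdot z\le(6k^2+1)\|q\cdot y\|$ (Håstad [9], after a linear change of coordinates).

### 2.3 Reversals are rare

Let $X(s)$ be the best subset of a pool with sum $s$, and suppose that we want the best subset with sum $s$ that avoids $j$. If $j\notin X(s)$, the answer is $X(s)$. If $j\in X(s+u_j)$, the answer is $X(s+u_j)\setminus\{j\}$. If $s$ or $s+u_j$ is not a subset sum, there is no answer. The remaining case is

$$j\in X(s)\quad\text{and}\quad j\notin X(s+u_j).$$

We call such a pair $(s,j)$ a *reversal*.

**Theorem 1** *Let $R$ be a body containing all vectors of a pool, and let $s_0$ be a subset sum. There are at most $L^C|R\cap\Lambda|$ reversals $(s,j)$ with $s\in s_0+R$.*

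**Proof.** Put $X(s)=X(s_0)$ for every $s\in\Lambda$ that is not a subset sum. Let $y_j(s)=[j\in X(s)]-[j\in X(s_0)]$. Then $\sum_jy_j(s)u_j$ equals $s-s_0$ at subset sums and $0$ elsewhere.

Call $(s,j)$ an *ascent* or a *descent* if $y_j(s+u_j)-y_j(s)$ equals $1$ or $-1$, respectively. There are at most $e^{CL}$ such pairs, and every reversal is a descent.

At an ascent, both $s$ and $s+u_j$ are subset sums. Indeed, if $j\notin X(s_0)$, then $X(s+u_j)$ contains $j$, so it really has sum $s+u_j$, and we can delete $j$ from it. If $j\in X(s_0)$, we can likewise add $j$ to $X(s)$. Since both sets are best, it follows that $X(s+u_j)=X(s)\cup\{j\}$. Distinct ascents thus give distinct edges of the hypercube.

We now compare the numbers of ascents and descents, using weights. By John's theorem, there is a Euclidean norm on the span whose unit ball lies between $R$ and $CR$. Define

$$\psi(s)=\exp\big(-|s-s_0|^2/(2L^2)\big),\qquad \psi_j(s)=-\sum_{\ell\ge1}u_j\cdot\nabla\psi(s+\ell u_j).$$

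Then $\psi_j(s-u_j)-\psi_j(s)=-u_j\cdot\nabla\psi(s)$. Summation by parts gives

$$\sum_{\text{ascents}}\psi_j(s)-\sum_{\text{descents}}\psi_j(s)=-\sum_s\sum_jy_j(s)\,u_j\cdot\nabla\psi(s)=\sum_{\text{subset sums }s}\frac{|s-s_0|^2}{L^2}\,\psi(s)\ \ge\ 0.\tag{2}$$

To estimate $\psi_j(s)$, write $\psi(s+\ell u_j)=Ae^{-x_\ell^2/2}$, where $A\le1$, $x_\ell=(\ell-\ell_0)/\tau$ and $\tau=L/|u_j|\ge L$. Then

$$\psi_j(s)=\frac A\tau\sum_{\ell\ge1}x_\ell\, e^{-x_\ell^2/2}.$$

This is a Riemann sum for $\psi(s)$. The function $xe^{-x^2/2}$ has total variation below 3, so $|\psi_j(s)-\psi(s)|\le3/L$.

By Poisson summation, the same sum taken over all $\ell\in\mathbb Z$ has absolute value at most $\sum_{h\ne0}(2\pi)^{3/2}|h|\tau e^{-2\pi^2h^2\tau^2}\le e^{-L^2}$. Up to this error, $\psi_j(s)$ is therefore a sum of the nonnegative terms $(A/\tau)|x_\ell|e^{-x_\ell^2/2}$. The sum runs over $\ell\ge1$ if $\ell_0\le0$, and over $\ell\le0$ otherwise. On that ray $Ae^{-x_\ell^2/2}\le\psi(s)$, and hence $Ae^{-x_\ell^2/2}\le\sqrt{\psi(s)}\,e^{-x_\ell^2/4}$. Thus

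$$-e^{-L^2}\le\psi_j(s)\le C\sqrt{\psi(s)}+e^{-L^2}.$$

In particular, $\psi_j\ge1/2$ on $s_0+R$, $\psi_j\le2$ everywhere, and $|\psi_j(s)|\le Ce^{-L^2}$ when $|s-s_0|>2L^2$. By (2), the number of reversals in $s_0+R$ is at most 1 plus four times the number of ascents with $|s-s_0|\le2L^2$.

These ascents are hypercube edges among $V\le L^C|R\cap\Lambda|$ sets, by (F1). Any $V$ vertices of a hypercube span at most $\frac12V\log_2V$ edges [8], and $\log_2V\le CL$. $\square$

## 3 Local analysis of the continuous relaxation

### 3.1 Anchors and cells

For a pool $I$, let $\varphi(t)=\min\{c(x):x\in[0,1]^I,\ u(x)=t\}$. When $\varphi(t)$ is finite and $g>0$, define the body

$$Q_g(t)=\{z:\ \varphi(t+z)+\varphi(t-z)\le2\varphi(t)+g\}.$$

By convexity, $Q_g(t)\subseteq Q_{\kappa g}(t)\subseteq\kappa Q_g(t)$ for $\kappa\ge1$. The next lemma is a form of the overlap property of Macbeath regions [7].

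**Lemma 1** *If $z\in\frac18Q_g(t)$, then $\frac14Q_g(t)\subseteq Q_g(t+z)\subseteq4Q_g(t)$.*

**Proof.** Subtract an affine function so that $\varphi\ge0=\varphi(t)$. Then $\varphi\le g$ on $t+Q_g(t)$. For every $z\in\frac12Q_g(t)$, this gives $\frac12Q_g(t)\subseteq Q_{2g}(t+z)\subseteq2Q_g(t+z)$, which is the first inclusion. If $z\in\frac18Q_g(t)$, then $-z\in\frac12Q_g(t+z)$, and we can exchange the roles of the two points. $\square$

An *anchor* is a point $a\in\Lambda$ with $\varphi(a)$ finite, together with a *scale* $g>0$. We write $Q=Q_g(a)$ and call $R=\hat Q\cap H\hat P$ the *cell* of the anchor. The polytope $\hat P$ is fixed once for each pool.

Let $\bar x$ be an optimal vertex for $\varphi(a)$, so that at most $r$ of its entries are fractional. Let $\pi$ be an optimal dual price, and put $\rho_i=|c_i-\pi(u_i)|$. For $J\subseteq I$, let $\bar x_J$ be the restriction of $\bar x$ to $J$, and let $a_J=u(\bar x_J)$. The *displacement* and the *excess* of $x\in[0,1]^J$ are

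$$\delta(x)=u(x)-a_J,\qquad e(x)=\sum_{i\in J}\rho_i|x_i-\bar x_i|=c(x)-c(\bar x_J)-\pi(\delta(x)).$$

The last equality is complementary slackness. Let $Z$ be the convex set of displacements attainable with excess at most $g$. For $\kappa\ge1$, excess at most $\kappa g$ implies displacement in $\kappa Z$. Moreover,

$$Q\subseteq Z\cap(-Z)\subseteq2Q.\tag{3}$$

We say that $x$ *changes* item $i$ if $x_i\ne\bar x_i$. An item is *heavy* if $\rho_i>g/\nu$, and *light* otherwise. It is *cheap* if $\rho_i\le g/M$ and $\bar x_i\in\{0,1\}$. Flipping a cheap item adds $v_i=(1-2\bar x_i)u_i$ to the sum.

### 3.2 Four types of anchors

We classify anchors into four types. Each anchor of the first three types has a *child pool* $I'$, which consists of light items.

**Thin anchors.** The anchor is thin if $100Mu_i\notin\hat Q$ for some $i$. Its child pool consists of the light items with $Hu_i\in\hat Q$.

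Every other anchor satisfies

$$100MP\subseteq\hat Q\subseteq Q,\tag{4}$$

and we proceed as follows. For a probability distribution $\mu$ on $\Lambda$, put $\Delta_\mu(z)=\sum_s|\mu(s)-\mu(s-z)|$. This function is symmetric and subadditive in $z$, and it does not increase when $\mu$ is convolved with another distribution. Vectors with small $\Delta_\mu$ are almost-periods, in the terminology of [6].

Let $\sigma=\nu^{-2}L^{-122}$. To extract a *reserve*, start from $E=\emptyset$ and scan the remaining cheap items once. Move item $i$ into $E$ if $\Delta_\mu(v_i)>\sigma$, where $\mu$ is the distribution of the $v$-sum of a uniformly random subset of the current $E$. At the end, every item left over has $\Delta_\mu(v_i)\le\sigma$.

By Pinsker's inequality, each insertion raises the entropy of $\mu$ by at least $\sigma^2/8$. The entropy is at most $CL$, so $|E|\le\nu^4L^{246}$.

We extract reserves in rounds of three. After each round, let $K$ be the set of remaining cheap items and $\Gamma$ their lattice. We stop if $[\Lambda:\Gamma]>\nu$, an infinite index included, or if the round left $\Gamma$ unchanged. There are at most $\log_2\nu+1$ rounds, so all reserves together have at most $M$ items.

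**Sparse anchors.** The anchor is sparse if $[\Lambda:\Gamma]>\nu$. Its child pool is $K$.

Otherwise the last three reserves lie in $\Gamma$, and we look for a new coordinate. By (F3), choose $b_1,\dots,b_r$ among the vectors of $K$ so that all vectors of $K$ have coefficients bounded by $C$ in this basis. Consider the linear forms $\alpha$ whose values $\alpha(b_h)$ are multiples of $1/\lceil C\nu\rceil$. We try one form from each class modulo the forms that are integral on $\Gamma$, namely the one with values in $[0,1)$ on the Hermite basis of $\Gamma$. Up to a form integral on $\Gamma$, every linear form agrees with a tried one to within $1/\nu$ on $K$.

Let $m_i$ be the integer nearest to $\alpha(u_i)$, so that $|m_i|\le d^C$. The form *passes* if:

- **(a)** $\|\alpha(u_i)\|\le2/\nu$ for all $i\in K$;
- **(b)** the vectors $(u_i,m_i)$, $i\in K$, have rank $r+1$;
- **(c)** $m(x)-m(x')\le L^{59}$ whenever $x,x'\in[0,1]^K$ have excess at most $L^3g$ and $\delta(x)=\delta(x')\in L^3\hat Q$.

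**Lifted anchors.** The anchor is lifted if some form passes. Its child pool is $K$, with the vectors $(u_i,m_i)$.

**Full anchors.** The anchor is full if no form passes.

**Lemma 2** *The type and the child pool can be found in time $nML^C|R\cap\Lambda|$. Passing to a child divides $\Psi\nu^{r/2}$ by at least $\nu^{1/4}$.*

**Proof.** Thinness is tested directly. Under (4) we have $MP\subseteq CR$. Each distribution $\mu$ therefore has at most $C|R\cap\Lambda|$ nonzero values, of $O(M)$ bits each. By (F1), the number of forms tried is at most $C\nu^r\operatorname{vol}P/\det\Lambda\le C|R\cap\Lambda|$. Condition (c) is one linear program of the kind in (F2). This proves the time bound.

If the rank drops, then $\Psi$ does not increase and the second claim is clear. Otherwise it suffices, by (F1), to show that $\operatorname{vol}P/\det\Lambda$ falls by a factor of at least $\nu/C$. For a sparse anchor this follows from the index. For a lifted anchor, the new hull is contained in $P\times[-2/\nu,2/\nu]$ after a shear, and the new lattice is contained in $\Lambda\times\mathbb Z$.

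For a thin anchor, separate a point $100Mu_i$ from $\hat Q$ by a linear form $\xi$. The new hull lies in $P\cap\{|\xi|\le\xi(u_i)/\nu\}$. The central section $P\cap\{\xi=0\}$ is the largest of the parallel sections, and $P$ contains the double cone over it with apexes $\pm u_i$. So the slab contains at most a fraction $r/\nu$ of the volume of $P$. $\square$

Initially $\Psi\nu^{r/2}\le(2d+1)\sqrt\nu\le\nu^{9/\varepsilon+1}$, and this quantity is always at least 1. Hence every chain of child pools has fewer than $D$ steps, which justifies the limits in the definition of a pool.

**Lemma 3** *Consider an anchor that is not full. Let $I'\subseteq J\subseteq I$, and let $x\in\{0,1\}^J$ have $e(x)\le60g$ and $\delta(x)\in\kappa R$, where $\kappa\ge1$. Then $\delta(x_{J'})\in C\kappa R$ whenever $I'\subseteq J'\subseteq J$. Also, $(x_i-\bar x_i)u_i\in C\kappa R$ for every $i\in J$.*

**Proof.** For any $A\subseteq J$ we have $\delta(x_A)\in60Z$, and $-\delta(x_A)=\delta(x_{J\setminus A})-\delta(x)\in(60+\kappa)Z$. By (3), $\delta(x_A)\in C\kappa\hat Q$. This settles the claim about single items. For the other claim, it remains to show that $x$ changes at most $C\kappa H$ items outside $I'$, because then $\delta(x_{J\setminus J'})\in C\kappa R$.

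At most $r$ items are fractional in $\bar x$, and we disregard them. For a sparse or lifted anchor, $x$ changes at most $60M$ items that are not cheap and at most $M$ reserve items. For a thin anchor, $x$ changes at most $60\nu$ heavy items. Every other changed item outside $I'$ has norm above $1/H$, in coordinates where $\hat Q$ is the $\ell_1$ unit ball. The changes within one orthant have total norm at most $C\kappa$, and there are at most $2^r$ orthants. $\square$

### 3.3 Full anchors

**Lemma 4** *Consider a full anchor, an item $j$, and $z\in\Gamma\cap\frac1{10}Q$. There is a set $Y\not\ni j$ of cheap items, all with vectors in $\Gamma$, such that $v(Y)=z$ and $\rho(Y)\le2g$.*

**Proof.** Let $Z_K=\{v(x):x\in[0,1]^K,\ \rho(x)\le g\}$. In a vector of excess at most $g$, the items outside $K$ move by at most $M+M+r$ in total. Hence $Q\subseteq Z_K+3MP\subseteq Z_K+\frac12Q$. Comparing support functions gives

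$$\tfrac12Q\subseteq Z_K.\tag{5}$$

Among the last three reserves, choose $E_1$ and $E_2$ avoiding $j$, and let $\mu_1,\mu_2$ be their distributions. Put

$$U=\{t\in\Gamma\cap MP:\ \Delta_{\mu_1}(t)\le L^{-3},\ \Delta_{\mu_2}(t)\le L^{-3}\}.$$

*Step 1. For some $b\in\Gamma\cap MP$, every point of $b+U$ is the $v$-sum of a subset of $E_1\cup E_2$.*

Let $U_\ell$ be the $\ell$-fold sumset of $U$. For $\ell\le L^2+1$ its size is at most $e^{CL}$, so $|U_{\ell+1}|\le2|U_\ell|$ for some $\ell\le L^2$. Every $t\in U_{\ell+1}$ has $\Delta_{\mu_h}(t)\le2/L$ for $h=1,2$. Averaging over $\mu_h$, we find $b_h\in\operatorname{supp}\mu_h$ such that $b_h+t\in\operatorname{supp}\mu_h$ for all but a fraction $2/L$ of the points $t\in U_{\ell+1}$.

Now fix $t_0\in U$. Since $4|U_{\ell+1}|/L<|U_\ell|$, some $t\in U_\ell$ satisfies both $b_1+t_0+t\in\operatorname{supp}\mu_1$ and $b_2-t\in\operatorname{supp}\mu_2$. So $b=b_1+b_2$ has the required property.

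*Step 2. Let $k=2L^{18}$ and $\beta=\nu^{-1}L^{-51}$. There are linear forms $\alpha_1,\dots,\alpha_k$ such that $\|\alpha_h(v_i)\|\le\beta$ for all $h$ and all $i\in K$, and such that*

$$t\in\Gamma\cap MP\ \text{ and }\ \max_h\|\alpha_h(t)\|\le L^{-4}\quad\Longrightarrow\quad t\in U.\tag{6}$$

For $\mu\in\{\mu_1,\mu_2\}$, draw $\alpha$ from the dual torus of $\Gamma$ with density $|\widehat{\sqrt\mu}|^2$. Let $\eta(t)$ be the $\ell_2$ distance between $\sqrt\mu$ and its translate by $t$. Then $\eta^2\le\Delta_\mu\le2\eta$, and Parseval's identity gives $\eta(t)^2=\mathbb E|1-e^{2\pi\mathrm i\alpha(t)}|^2$. Therefore

$$\mathbb E\|\alpha(t)\|^2\le\Delta_\mu(t)\le13\big(\mathbb E\|\alpha(t)\|^2\big)^{1/2}.$$

Take a maximal subfamily of $(v_i)_{i\in K}$ with distinct subset sums. It has at most $L^2$ members, and each $v_i$ is a combination of them with coefficients in $\{0,\pm1\}$. Thus $\mathbb E\max_{i\in K}\|\alpha(v_i)\|\le L^2\sqrt\sigma$. By Markov's inequality, this maximum exceeds $\beta$ with probability at most $L^{-8}$.

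For each of the two distributions, draw $L^{18}$ independent forms, conditioned on the maximum being at most $\beta$. Apply Hoeffding's inequality and a union bound over the at most $e^{CL}$ points $t\in\Gamma\cap MP$. For some outcome, all sample means of $\|\alpha(t)\|^2$ are within $L^{-8}$ of their conditional expectations. The premise of (6) then gives $\mathbb E\|\alpha(t)\|^2\le3L^{-8}$, and hence $\Delta_\mu(t)\le L^{-3}$.

*Step 3. Either $Y$ exists or some form passes.*

Write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$, and choose $\theta_i\in[-\beta,\beta]^k$ congruent to $\boldsymbol\alpha(v_i)$ modulo $\mathbb Z^k$. Put $y=z-b$, so that $y\in\Gamma\cap\frac18Q$. By (5), the convex set

$$\Phi=\{\theta(x):\ x\in[0,1]^K,\ \rho(x)\le g,\ v(x)=y\}$$

is nonempty.

Suppose first that some $\theta(x)\in\Phi$ lies within Euclidean distance $L^{-5}$ of $\boldsymbol\alpha(y)+\mathbb Z^k$. Keeping $v(x)$, $\theta(x)$ and $\rho(x)$ fixed, we may assume that $x$ has at most $r+k+1$ fractional entries. Let $Y_0=\{i:x_i=1\}\setminus\{j\}$ and $t=y-v(Y_0)$. Then $t\in\Gamma\cap L^{19}P$, and $\|\alpha_h(t)\|\le L^{-5}+L^{19}\beta\le L^{-4}$ for all $h$. By (6) and Step 1, a subset of $E_1\cup E_2$ has $v$-sum $b+t$. Its union with $Y_0$ has $v$-sum $z$, and its $\rho$-value is at most $g+M\cdot g/M=2g$. This is the required set.

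Suppose now that there is no such point. We derive a contradiction. By John's theorem, there are $o\in\Phi$ and a possibly degenerate ellipsoid $\mathcal E_0$ with $o+\mathcal E_0\subseteq\Phi\subseteq o+k\mathcal E_0$. Let $s_0$ be the support function of $\mathcal E_0$, and let $\mathcal E$ be the ellipsoid with support function

$$s(q)=\big(s_0(q)^2+L^{-10}|q|_2^2\big)^{1/2}.$$

Every point of $o+\mathcal E$ is within $L^{-5}$ of $\Phi$, so $o+\mathcal E$ misses $\boldsymbol\alpha(y)+\mathbb Z^k$. By (F4), there is $q\in\mathbb Z^k\setminus\{0\}$ with

$$0<s(q)\le(6k^2+1)\,\|q\cdot(o-\boldsymbol\alpha(y))\|\le4k^2.\tag{7}$$

It follows that $|q|_1\le4k^{5/2}L^5\le L^{51}$, and that the interval $q\cdot\Phi$ has length at most $8k^3\le L^{55}$. We check (a)–(c) for the form $\alpha^*=q\cdot\boldsymbol\alpha$.

For (a), we have $\alpha^*(v_i)\equiv q\cdot\theta_i$ modulo 1, and $|q\cdot\theta_i|\le1/\nu$.

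If (b) failed, there would be a linear form $\xi$ with $q\cdot\theta_i=\xi(v_i)$ for all $i\in K$. Then $\alpha^*-\xi$ would be integral on $\Gamma$. This gives $\alpha^*(y)\equiv\xi(y)=q\cdot o$, contrary to (7).

For (c), express the two vectors as amounts of flipping $x,x'\in[0,1]^K$. They satisfy $v(x)=v(x')=y'\in L^3Q$ and $\rho(x),\rho(x')\le L^3g$. Put $\lambda=1/(8L^3)$. By (5), there is $x''\in[0,1]^K$ with $v(x'')=2(y-\lambda y')$ and $\rho(x'')\le g$. Both $\lambda x+x''/2$ and $\lambda x'+x''/2$ are admissible in the definition of $\Phi$. Hence $|q\cdot\theta(x-x')|\le8L^{58}\le L^{59}$. Since the two displacements agree, this is the absolute value of the difference in (c).

Finally, take a tried form that agrees with $\alpha^*$ to within $1/\nu$ on $K$, up to a form integral on $\Gamma$. It satisfies (a). Its integers $m_i$ differ from those of $\alpha^*$ by a linear function of $u_i$, so it also satisfies (b) and (c). This contradicts fullness. $\square$

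A full anchor restricts the optimal solutions at the next smaller scale.

**Lemma 5** *Let $a'$ be a full anchor of scale $2g$ with cell $R'$, and let $a\in a'+\frac1{100}R'$ be an anchor of scale $g$. With the notation of $a$, the following hold.*

1. *$32\nu P\subseteq\frac1{100}R$.*
2. *Let $J$ contain all light items. Let $X\subseteq J$ be the best set with its sum, either among all subsets of $J$ or among those avoiding an item $j$. If $\delta(X)\in\frac1{50}R$, then $X$ changes at most $31\nu$ heavy items, and its restriction to the light items has excess at most $30g$.*

**Proof.** Primed symbols refer to $a'$. Lemma 1 gives $\frac18Q'\subseteq Q\subseteq4Q'$. By (4), $12MP\subseteq Q$, and part 1 follows because $M\ge C\nu$.

For $z\in\frac18Q$, both $a$ and $a+z$ lie in $a'+Q'$. So $\varphi(a+z)-\varphi(a)$ is within $g$ of $\pi(z)$ and within $2g$ of $\pi'(z)$. Thus $|\pi-\pi'|\le24g$ on $Q$, and $|\pi-\pi'|\le2g/M$ on $P$. In particular, the items that are cheap for $a'$ are light for $a$, and $\bar x$ agrees with $\bar x'$ on heavy items. Therefore $a_J-a'_J=a-a'$.

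If no item has to be avoided, choose $j$ arbitrarily. Let $X_0=\{i\in J:\bar x'_i=1\}$, and give each item of $X\triangle X_0$ the signed vector of its flip. From these items, repeatedly delete a nonempty subset that avoids $j$ and whose signed sum lies in $\Gamma'$. Call the remainder $X_1$. Since $[\Lambda:\Gamma']\le\nu$, the pigeonhole principle on prefix sums gives $|X_1|\le\nu$. No item of $X_1\setminus\{j\}$ has its vector in $\Gamma'$.

The vector $z=u(X)-u(X_0\triangle X_1)$ lies in $\Gamma'$, and

$$z\in\delta(X)+(a-a')+(r+\nu)P\subseteq\big(\tfrac8{100}+\tfrac1{100}+\tfrac1{100}\big)Q'.$$

Take $Y$ from Lemma 4, applied at $a'$. It is disjoint from $X_1$. The set $\tilde X=X_0\triangle X_1\triangle Y$ has the same sum as $X$ and agrees with $X$ on $j$. Hence $e(X)\le e(\tilde X)$.

Let $x$ be the restriction of $\tilde X$ to the light items. Then $\delta(x)\in Q$ and $e'(x)\le\nu\cdot2g/\nu+4g=6g$. With $\bar x$ also restricted to the light items,

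$$e(x)=e'(x)-e'(\bar x)+(\pi'-\pi)(\delta(x))\le30g .$$

The heavy changes of $\tilde X$ are exactly those of $X$ that lie in $X_1$. So the light part of $X$ and its heavy changes outside $X_1$ have total excess at most $30g$. Each heavy change has excess above $g/\nu$, which proves part 2. $\square$

## 4 A Dynamic Programming algorithm for the convex case

### 4.1 The recursive procedure

The procedure $\mathtt{SOLVE}(I,T,G)$ receives a pool, a set $T\subseteq\Lambda$ on which $\varphi$ is finite, and a number $G>0$. Consider, for $t\in T$, the best set with sum $t$ and, for each $j\in I$, the best such set avoiding $j$. The procedure must return each of these sets whose cost is at most $\varphi(t)+G$. In the other cases it may return nothing, or any set with the required sum that avoids the required item.

**Algorithm 1** SOLVE(I, T, G)

```
if I is empty, return the empty set for target 0
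set g := G and declare all targets active
while some target is active do
  while some active target is unassigned at scale g do
    take such a target a as an anchor; compute its cell R and its type
    assign to a all unassigned active targets in a + R/100
    if a is not full then
      call SOLVE(I', T', 60g) and fill the tables Y_0, ..., Y_f
      for each target t assigned to a do
        report Y_f(t), and DROP(f, t, j) for all j in I
        declare t inactive
      end for
    end if
  end while
  set g := g/2
end while
```

**Child targets.** The set $T'$ consists of the lattice points of the child pool that are sums of some $x\in[0,1]^{I'}$ with $e(x)\le60g$ and $\delta(x)\in L^2R$. For a lifted anchor these sums include the new coordinate.

**Tables.** Form layers $I'=J_0\subset J_1\subset\dots\subset J_f=I$ by adding one item at a time, light items first. Layer $\ell$ has an entry $Y_\ell(s)$ for each $s\in\Lambda\cap(a_{J_\ell}+L^2R)$. The entry $Y_0(s)$ is the best set returned by the child for a target projecting to $s$. If layer $\ell$ adds item $i$, then $Y_\ell(s)$ is the better of $Y_{\ell-1}(s)$ and $Y_{\ell-1}(s-u_i)\cup\{i\}$. Missing entries are ignored.

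A layer is *upper* if $g<G$ and it contains a heavy item, and *lower* otherwise. An existing entry $Y$ is *trusted* in the following cases:

- in an upper layer, if $\delta(Y)\in\frac1{50}R$;
- in a lower layer, if $\delta(Y)\in LR$ and $e(Y)\le60g$.

**Leaving out an item.** Algorithm 2 stores its results, so no call is evaluated twice.

**Algorithm 2** DROP(l, s, j)

```
if l = 0, return the child's best answer avoiding j over the targets projecting to s
let i be the item added in layer l
if i = j, return Y_{l-1}(s)
if Y_l(s) is not trusted, return nothing
if j is not in Y_l(s), return Y_l(s)
if Y_l(s + u_j) is not trusted, return nothing
if j is in Y_l(s + u_j), return this set without j
return the better of DROP(l-1, s, j) and DROP(l-1, s - u_i, j) with i added
```

### 4.2 Correctness

By (1), once $g<d^{-C}$ there are at most $r$ cheap items. Then $Q\subseteq(M+2r)P$, so every anchor is thin. Since $G\le e^{CL}$ in all our calls, each call uses at most $CL$ scales.

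An anchor with $g<G$ was assigned to a full anchor at scale $2g$, so Lemma 5 applies to it. We argue by induction on the recursion and assume that the child meets its specification.

**Lemma 6** *If the best subset of $J_\ell$ with sum $s$ satisfies the condition for being trusted, then it equals $Y_\ell(s)$. Consequently, every trusted entry is the best subset of its layer with its sum.*

**Proof.** Let $X$ be this best subset, and suppose first that the layer is lower. By Lemma 3, all restrictions of $X$ to earlier layers have displacement in $CLR\subseteq L^2R$. The restriction $X\cap I'$ has excess at most $60g$, so its sum in the child pool belongs to $T'$. It is the best set with that sum. Since excess is nonnegative, its cost exceeds the child's continuous optimum by at most $60g$. The child therefore returns it, and the recurrence reconstructs $X$.

In an upper layer, Lemma 5 shows that the restrictions of $X$ have displacement in $R$, down to the layer of all light items. There the excess is at most $30g$, and the first case applies.

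For the last assertion, replacing a trusted entry by the best set with the same sum preserves the condition for being trusted. $\square$

**Lemma 7** $\mathtt{SOLVE}$ *meets its specification.*

**Proof.** Every returned set has the required sum and avoids the required item. Let $t$ be answered at anchor $a$, and let $S$ be a set that must be returned for $t$. Put $S_\ell=S\cap J_\ell$ and $s_\ell=u(S_\ell)$.

If $g=G$, then $e(S)\le2g$, because $t-a\in Q$. If $g<G$, Lemma 5 applies to $S$. Together with Lemma 3, we obtain:

- in upper layers, $\delta(S_\ell)+P\subseteq\frac1{50}R$;
- in lower layers, $\delta(S_\ell)\in CR$ and $e(S_\ell)\le30g$.

By Lemma 6, each $Y_\ell(s_\ell)$ is trusted and best. This settles the case in which no item is excluded.

Now let $S$ be the best set avoiding $j$. We show by induction that $\mathtt{DROP}(\ell,s_\ell,j)=S_\ell$ whenever $j\in J_\ell$. For $\ell=0$ this follows from the child's specification, as in Lemma 6. It is also clear if layer $\ell$ adds $j$, or if $j\notin Y_\ell(s_\ell)$.

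In the remaining case, we claim that $S_\ell\cup\{j\}$ satisfies the condition for being trusted. In an upper layer this was shown above. In a lower layer, $S_\ell$ and $Y_\ell(s_\ell)$ differ on $j$, and both have excess at most $30g$. Hence $\rho_j\le30g$, and Lemma 3 applied to both sets gives $u_j\in CR$. This proves the claim.

By Lemma 6, $Y_\ell(s_\ell+u_j)$ is therefore trusted and best. If it contains $j$, it equals $S_\ell\cup\{j\}$. Otherwise the last line of Algorithm 2 is executed, and the induction hypothesis applies. $\square$

### 4.3 Running time

**Lemma 8** *Apart from its recursive call, an anchor is processed in time $nML^C|R\cap\Lambda|$.*

**Proof.** Lemma 2 covers the classification. We find $T'$ by at most two linear programs for each lattice point of $a_{I'}+L^2R$. By (c), each such point has at most $L^{59}+1$ lifts. By (F1), the tables have at most $nL^C|R\cap\Lambda|$ entries in total.

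There are at most $n|R\cap\Lambda|$ initial calls to $\mathtt{DROP}$. A call creates further calls only if two trusted entries satisfy $j\in Y_\ell(s)$ and $j\notin Y_\ell(s+u_j)$.

Fix $\ell$, and let $J$ be the set of items on which the trusted entries of this layer do not all agree. Their vectors lie in $CLR$, by Lemma 3 for a lower layer and by Lemma 5 for an upper one. By Lemma 6, the restrictions of the trusted entries to $J$ are best subsets of $J$, and their sums are all shifted by the same vector. Each branching call thus gives a distinct reversal of the pool $J$, within $2LR$ of a fixed subset sum. Theorem 1, applied to the body $CLR$, bounds their number by $L^C|R\cap\Lambda|$. There are at most $n+1$ layers. $\square$

**Theorem 2** *For every fixed $\varepsilon>0$ there is a constant $C$ such that, under Assumption 1, an optimal solution of FKPP can be computed deterministically in time*

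$$O\big(n\,\min\{w_{\max},p_{\max}\}^{1+\varepsilon}\,\log^C(2n\,w_{\max}\,p_{\max})\big).$$

**Proof.** We may assume $\varepsilon<1$. Apply Proposition 1, and discard the targets that are outside $\Lambda$ or have $\varphi=\infty$. Call $\mathtt{SOLVE}$ with $G=1+\sum_i|c_i|$. By Lemma 7, this solves the leave-one-out instance.

To bound the time, define the *mass* of a call as

$$\Big|\Lambda\cap\bigcup_{t\in T}\big(t+(Q_G(t)\cap HP)\big)\Big|.$$

The first call has mass $O(Hd)$.

We first bound the total size of the cells at one scale. Let $a$ and a later point $b$ be anchors, with cells $R_a$ and $R_b$. Suppose that $a+\lambda R_a$ meets $b+\lambda R_b$, where $\lambda\le1/8$. Two applications of Lemma 1 give $Q_g(b)\subseteq16Q_g(a)$, so $R_b\subseteq CR_a$ and $b\in a+C\lambda R_a$. For a small enough constant $\lambda$, the target $b$ would then have been assigned to $a$. Hence the sets $a+\lambda R_a$ are pairwise disjoint. They lie in the union that defines the mass. By (F1), $\sum_a|R_a\cap\Lambda|$ is at most $C$ times the mass.

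Next we bound the mass of the child of an anchor. Let $t'\in T'$, witnessed by $x$ as in the definition of $T'$, and let $t'+z'$ be a point counted in the child's mass. There are $x^+,x^-\in[0,1]^{I'}$ with sums $t'\pm z'$ and

$$e(x^+)+e(x^-)\le2e(x)+60g\le180g .$$

Let $z$ be the projection of $z'$ to the coordinates of the parent. Then $\pm z=\delta(x^\pm)-\delta(x)\in(180+L^2)Z$, and $z\in HP$. By (3), $\delta(x^+)\in L^3R$. So all counted points project into $a_{I'}+L^3R$. For a lifted anchor, condition (c) allows at most $L^{59}+1$ of them over each projection. The child's mass is therefore at most $L^C|R\cap\Lambda|$.

There are at most $CL$ scales, so the children of a call have total mass at most $L^C$ times its own. The recursion has depth less than $D$. Hence all calls together have mass at most $L^CHd$. By Lemma 8, the total running time is at most

$$nMH\,d\,L^C\ \le\ n\,d\,\nu^9L^{C}\ =\ O\big(n\,d^{1+\varepsilon}L^C\big).\qquad\square$$

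## 5 Conclusions

For convex profit functions and integer weights and profits, FKPP can be solved in time $\tilde O(n\min\{w_{\max},p_{\max}\}^{1+\varepsilon})$, whatever the capacity. By Proposition 2, when $n\ge2w_{\max}$ and the profit functions are accessed by evaluation, no deterministic algorithm can improve the dependence on $n$ and $w_{\max}$ by more than $w_{\max}^\varepsilon$ and logarithmic factors. We do not claim optimality for smaller $n$.

The result is theoretical: the constants and the powers of the logarithm are very large, and we have made no computational tests. Theorem 1 holds for the ordinary table of exact-weight optima, however, so the idea behind Algorithm 2 may also be useful in practical codes. Two questions remain open: whether the factor $w_{\max}^\varepsilon$ can be removed, and whether a similar bound holds when several items may be split.
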